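# HEAD COLLISIONS FORCE EXPONENTIAL LISTS IN GLOBAL PARAMETER RECOVERY FOR ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The weights of a Multi-Head Attention (MHA) layer are defined only up to gauge symmetries. A recent paper asks how many continuous candidate rules are needed to recover every point of the compact quotient space from a population distribution. For $h$ heads of even rank $r$ in even dimension $d$, it proves a lower bound of about $hr(d-r)/2$. We determine the list size when the distribution reveals exactly the function computed by the layer. Let $D=2dr-(3r^2+r)/2$. As the error $\epsilon$ tends to zero, the optimal list has size $\Theta(\epsilon^{-\kappa})$, where $\kappa=hD$ for even $h$, and $\kappa=hD-rd+\lfloor 3r^2/4\rfloor$ for odd $h\ge3$ and $d\ge6r$. For even $h\le d$ and a fixed relative error $t<1$, it has size $(1/t)^{(2+o(1))hrd}$ as $d/r\to\infty$. At $d=768$, $r=64$, $h=12$, the lower bound rises from $270740$ to more than $10^{213000}$, already at $t=1/2$. These lower bounds persist when the rules need only succeed on identifiable targets, for which one discontinuous rule suffices. Our proofs reduce recovery to covering sets of colliding heads, and the odd case rests on a classification of triples of partial isometries with zero sum. Finally, for even $d$ and even $r\le d/2$, we show that $\Theta(hrd)$ is the list size for sufficiently accurate proper recovery of the layer's function.

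## 1 INTRODUCTION

An MHA layer depends on the weights of its $i$th head through two matrices of rank $r$, the query-key product $P_i$ and the value-output product $M_i$. Passing to these products and forgetting the order of the heads removes the architectural symmetries. Normalizing the nonzero singular values to one then gives a compact quotient space $X$.

Anonymous (2027) poses the following recovery problem. A target $w\in X$ determines a distribution through a continuous map $G:X\to\mathcal P(\mathcal Z)$. One seeks continuous rules $A_1,\dots,A_L:\mathcal P(\mathcal Z)\to X$ such that

$$\forall w\in X,\qquad \min_k d_X\big(A_k(G(w)),w\big)<\epsilon .$$

For even $d,r$ and small $\epsilon$, Theorem 6.8 of that paper uses the Lusternik-Schnirelmann category of $X$ to prove

$$L\ge \frac{hr(d-r)}2+(h+1)\Big(\frac r2-1\Big)+1. \tag{1}$$

If $G$ is injective, (1) has the correct order in the low-rank regime (Proposition C.1 and Remark 6.9 there). A better category computation can therefore gain only a constant factor.

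We ask what the list size is when $G$ comes from the behavior of the layer. With two or more heads such a map is never injective, and the answer is exponentially larger than (1).

**How collisions control the list size.** Two heads *collide* when they have the same $P_i$. The layer then sees only the sum of their $M_i$, and if that sum vanishes it does not see the shared $P_i$ either. So $G$ has fibers of large dimension. Collisions have measure zero, but continuous rules cannot ignore them. Each point of a fiber is a limit of identifiable targets, so the candidates returned at that one distribution must form a net of the whole fiber. We show that this is the only obstruction, up to a factor of $\dim X+1$. The main work is to find the largest fiber, both in dimension and at coarse scales.

### 1.1 Main results and contributions

In this summary $G$ is *complete*, meaning that it identifies two targets exactly when they compute the same function. We write $D=2dr-(3r^2+r)/2$, so that $\dim X=2hD$.

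**Fine accuracy.** Our first contribution is the exact exponent (Theorem 5.2). The optimal list size is $\Theta(\epsilon^{-\kappa})$ as $\epsilon\to0$, with

$$\kappa=\begin{cases}hD, & h\text{ even},\\ hD-rd+\lfloor 3r^2/4\rfloor, & h\ge3\text{ odd and }d\ge6r.\end{cases}$$

A list that ignores the data needs $\Theta(\epsilon^{-2hD})$ candidates. For even $h$, population access thus saves only a square root.

The phenomenon does not require heads to cancel. Suppose $d=hr$ and the targets have mutually orthogonal value-output products. The exponent is then exactly $hr(d-r)/2$, which is the leading term of (1) (Theorem 5.3).

**Coarse accuracy.** Our second contribution treats $\epsilon=2t\sqrt{hr}$ with $0<t<1$. Here $t=1$ is the error of a guess orthogonal to the target. For even $h$ and $d>3r$, Theorem 6.1 gives

$$L\ge \frac1{h!}\Big(\frac rd\Big)^{hr^2}\Big(\frac1t\Big)^{2hr(d-3r)} .$$

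Theorem 6.2 shows that the exponential rate is optimal for fixed $t$ when $d/r\to\infty$ and $\ln h=o(rd)$.

**Function space.** Anonymous (2027) suggests that an objective in function space may avoid (1). For even $d,r$ and small error, we show that it still requires more than $hr(d-r)/2$ rules, and that $2hD+1$ suffice (Theorem 7.1). For odd $r$, even $h$ and $d>2r$, more than $h(d-2r)/2$ rules are needed even if they may return bounded rank-deficient heads and are defined only on realizable distributions (Theorem 7.2).

## 2 Brief Related Work and Comparisons

**Stable list recovery.** The model is due to Anonymous (2027), and (1) is the best bound for it that we know of in the literature. Appendix B.1 of that paper notes that two distant targets with the same distribution need different candidates. This observation is the starting point of our parameter lower bounds. Theorem 7.1 reuses that paper's symmetrized cohomology class on a new family of targets.

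**Identifiability of attention.** Henry et al. (2025) describe the fibers of a single softmax head. Tran et al. (2025, Theorem 3.1) prove that heads with distinct query-key products are linearly independent when all sequence lengths are available. Our Lemma 3.3 is a fixed-length form of their result, and we claim no novelty for it. Its proof uses repeated tokens, as does the query algorithm of Kim & Kim (2026). Bhattamishra et al. (2026, Proposition 7.1) observe that colliding heads are not identifiable. Duplicated and cancelling hidden units are classical (Sussmann, 1992; Fukumizu & Amari, 2000). Our contribution is the size of the largest fiber under the rank and norm constraints, and the resulting list size.

**Covers and codes.** Our upper bounds use covers by families of disjoint sets, in the manner of Ostrand (1965), and the entropy estimates of Yomdin & Comte (2004). They also use random codebooks, which Dai et al. (2008) study on Grassmannians. The classification in Lemma 5.1 is in the spirit of the two-subspace theorem (Halmos, 1969).

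## 3 Learning and Geometric Preliminaries

Throughout, $1\le r<d$ and $h\ge2$. Let $V_r(\mathbb R^d)$ be the manifold of orthonormal $r$-frames, of dimension $rd-r(r+1)/2$. As in Anonymous (2027), put

$$X_r=\{UV^\top:U,V\in V_r(\mathbb R^d)\},\qquad Y=(X_r\times X_r)^h,\qquad X=Y/S_h .$$

The elements of $X_r$ are the partial isometries of rank $r$. They form a connected compact algebraic manifold of dimension $D$.

We give $Y$ the Frobenius distance, and $d_X$ is its minimum over head permutations. The induced Riemannian distance is at least as large, and larger by at most a constant factor. Our lower bounds and fine-accuracy exponents therefore hold for it too. The set $\mathcal P(\mathcal Z)$ of Borel probability measures on a metric space $\mathcal Z$ carries the weak topology.

On an input $Z\in\mathbb R^{N\times d}$, the layer $w=[(P_i,M_i)_{i\le h}]$ computes

$$f_w(Z)=\sum_{i=1}^h\operatorname{softmax}\big(ZP_iZ^\top/\sqrt r\big)ZM_i .$$

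**Definition 3.1.** A continuous map $G:X\to\mathcal P(\mathcal Z)$ is *behavioral* if $G(w)=G(w')$ whenever $f_w=f_{w'}$ on all inputs. It is *complete* if the converse also holds.

**Definition 3.2.** The *signature* of $w$ is the matrix-valued measure $s_w=\sum_iM_i\delta_{P_i}$. A *group* is a maximal set of heads with the same $P_i$. It is *silent* if its $M_i$ sum to zero, and *visible* otherwise.

**Lemma 3.3.** *Fix $N\ge3$. Two layers, with arbitrary real matrices $P_i,M_i$, agree on $\mathbb R^{N\times d}$ if and only if they have the same signature.*

Since $f_w$ is analytic, the law of $(Z,f_w(Z))$ is a complete map whenever $Z$ has a density on $\mathbb R^{N\times d}$ and $N\ge3$. A target with pairwise distinct $P_i$ is determined by its signature. We call these targets *collision-free*. They form an open dense set of full measure.

**Definition 3.4.** Let $T\subseteq X$ be nonempty and compact. The *list size* $L_T(\epsilon)$ is the least number of continuous rules $A_k:\mathcal P(\mathcal Z)\to X$ with $\min_kd_X(A_k(G(w)),w)<\epsilon$ for all $w\in T$. The *ambiguity* $K_T(\epsilon)$ is the least $K$ such that every fiber $T\cap G^{-1}(\mu)$ is covered by $K$ open $\epsilon$-balls of $X$. We omit the subscript when $T=X$.

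## 4 List size and the fibers of the population map

We first compare the two quantities. All proofs are in Appendix A.

**Theorem 4.1** (Recovery and fibers)**.** *Let $T\subseteq X$ be nonempty and compact.*

(i) *For every $G$, we have $L_T(\epsilon)\ge K_T(\epsilon)$.*

(ii) *If $G$ is complete, then $L_T(\epsilon)\le(2hD+1)K_T(\epsilon)$. This also holds with any continuous pseudometric in place of $d_X$.*

(iii) *Suppose $G$ is complete and the preimage $\widetilde T\subseteq Y$ of $T$ is algebraic. Then $L_T(\epsilon)=\Theta(\epsilon^{-\kappa(T)})$ as $\epsilon\to0$, where*

$$\kappa(T)=\max_s\dim\{y\in\widetilde T:s_y=s\}.$$

The constants in (iii) depend on $d,r,h$ and $T$. The lower bound in (iii) holds for every behavioral $G$, since its fibers contain those of a complete map.

**Remark 4.2.** The error $\min_kd_X(A_k(G(w)),w)$ is continuous in $w$. If it is below $\epsilon$ on a dense set, it is at most $\epsilon$ everywhere. The lower bounds of Sections 5 and 6 therefore hold for continuous rules that succeed only on collision-free targets. For complete $G$, one discontinuous rule recovers all these targets exactly, so there the entire list is the cost of continuity.

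## 5 The MHA Fibers and the Exact Exponent

A silent pair $(P,M),(P,-M)$ hides $2D$ dimensions, and no group hides more than $D$ per head. This settles even $h$. When $h$ is odd, some group has odd size, and the best choice turns out to be a silent triple. Let

$$\Sigma_k=\{(M_1,\dots,M_k)\in X_r^k:M_1+\dots+M_k=0\}.$$

There are two basic silent triples. In rank one, take $M_i=uv_i^\top$, where $u$ is a unit vector and $v_1,v_2,v_3$ are coplanar unit vectors at angles of $120^\circ$. In rank two, take unit vectors $z_1,z_2,z_3$ with pairwise inner product $\lambda\in(0,1)$, and set

$$M_1=\frac{z_2z_2^\top-z_3z_3^\top}{\sqrt{1-\lambda^2}},\qquad M_2=\frac{z_3z_3^\top-z_1z_1^\top}{\sqrt{1-\lambda^2}},\qquad M_3=\frac{z_1z_1^\top-z_2z_2^\top}{\sqrt{1-\lambda^2}}. \tag{2}$$

Each matrix in (2) has nonzero eigenvalues $\pm1$. Rotated orthogonal sums of these examples attain the full dimension of $\Sigma_3$.

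**Lemma 5.1.** *If $d\ge2r$, then $\dim\Sigma_3=2D-rd+\lfloor3r^2/4\rfloor$.*

**Theorem 5.2** (Exact MHA exponent)**.** *Let $G$ be complete. Then $L(\epsilon)=\Theta(\epsilon^{-\kappa})$ as $\epsilon\to0$, where $\kappa=hD$ for even $h$. For odd $h\ge3$ and $d\ge6r$, the same holds with $\kappa=hD-rd+\lfloor3r^2/4\rfloor$.*

For $d=768$, $r=64$ and $h=12$, the exponent is $1105536$.

One may wish to exclude layers whose heads cancel. For $hr\le d$, let $T_\perp$ consist of the targets with $M_i^\top M_j=0$ and $M_iM_j^\top=0$ for all $i\ne j$. When $d=hr$, these are the layers whose concatenated value matrix and output matrix can both be chosen orthogonal.

**Theorem 5.3** (Recovery without cancellation)**.** *Let $G$ be complete and $hr\le d$. Then $L_{T_\perp}(\epsilon)=\Theta\big(\epsilon^{-\binom h2r^2}\big)$ as $\epsilon\to0$. For $d=hr$, the exponent is $hr(d-r)/2$.*

## 6 Lower and Upper Bounds at Coarse Accuracy

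Every point of $Y$ has squared norm $2hr$. An error below $2t\sqrt{hr}$ therefore means that, after matching heads, the candidate has correlation above $1-t^2$ with the target. In the low-rank regime, any fixed positive correlation already forces an exponential list.

**Theorem 6.1** (Explicit MHA recovery bound)**.** *Let $G$ be behavioral, $h$ even, $d>3r$ and $0<t<1$. Then*

$$L\big(2t\sqrt{hr}\big)\ge\frac1{h!}\Big(\frac rd\Big)^{hr^2}\Big(\frac1t\Big)^{2hr(d-3r)} .$$

For $d=768$, $r=64$, $h=12$ and $t=1/2$, the right side is $2^{884736}/(12!\cdot12^{49152})>10^{213000}$.

Dimension alone does not control covering numbers at this scale, so the matching upper bound needs a separate construction.

**Theorem 6.2** (Exact rate)**.** *Fix $0<t<1$. Let $G$ be complete and $h$ even, and suppose that $d/r\to\infty$ and $\ln h=o(rd)$. Then*

$$\ln L\big(2t\sqrt{hr}\big)=(2+o(1))\,hrd\,\ln(1/t).$$

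## 7 Recovery in Function Space

Fix $N\ge3$ and let $d_F(w,w')=\|f_w-f_{w'}\|_{L^2}$ for a standard Gaussian input in $\mathbb R^{N\times d}$. This continuous pseudometric vanishes exactly when the signatures agree. Let $L^F(\epsilon)$ be the list size with $d_F$ in place of $d_X$. One candidate now serves a whole fiber, and topology determines the order of the list size.

**Theorem 7.1** (Function recovery)**.** *Let $G$ be complete and let $d,r$ be even. For all sufficiently small $\epsilon>0$,*

$$\frac{hr(d-r)}2+1\le L^F(\epsilon)\le2hD+1 .$$

Like (1), this lower bound uses two requirements: candidates have exact rank, and rules are defined on all of $\mathcal P(\mathcal Z)$. For odd $r$, collisions give an obstruction that needs neither. Fix $\Lambda\ge1$, and let $\overline X$ be the space of unordered $h$-tuples of heads whose matrices have rank at most $r$ and operator norm at most $\Lambda$.

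**Theorem 7.2.** *Let $G$ be behavioral, $r$ odd, $h$ even and $d>2r$. For sufficiently small $\epsilon>0$, suppose continuous rules $A_1,\dots,A_L:G(X)\to\overline X$ satisfy $\min_kd_F(A_k(G(w)),w)<\epsilon$ for every $w\in X$. Then $L\ge h(d-2r)/2+1$.*

## 8 Conclusion

When an attention layer is observed through its behavior, head collisions govern the list size for parameter recovery. We found the exact exponent at fine accuracy, except for odd $h$ with $d<6r$, and the exact rate at coarse accuracy for even $h$ in the low-rank limit. For even $d$ and even $r\le d/2$, the order $hrd$ of (1) is instead the answer for proper recovery of the function.

These are worst-case statements. On a compact family of collision-free targets, Theorem 4.1 gives a list of size $2hD+1$ at every accuracy. Our argument also adds nothing for a LoRA update observed injectively. We leave open the remaining odd-head cases, the constant in Theorem 7.1, and the true order in Theorem 7.2, including the case of even $r$.

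# A Proofs

We use the standard dimension theory and triangulability of semialgebraic sets (Bochnak et al., 1998, §2.8 and Chapter 9), together with two further facts.

**Fact A.1** (Yomdin & Comte, 2004, Corollary 5.7). A semialgebraic set of dimension at most $k$ in a fixed Euclidean ball is covered by $C\epsilon^{-k}$ balls of radius $\epsilon\le1$. The constant depends only on the ambient ball and on the number and degrees of the defining polynomials. After changing $C$, the centers can be taken in the set.

**Fact A.2** (Eaton, 1989, Chapter 7). Let $d\ge2a+1$, fix $Q\in V_a(\mathbb R^d)$, and let $Q'$ be uniform on $V_a(\mathbb R^d)$. Then $Q'^\top Q$ has density proportional to $\det(I-x^\top x)^{(d-2a-1)/2}$ on the operator-norm unit ball of $\mathbb R^{a\times a}$.

### Proof of Lemma 3.3

The function depends linearly on the signature. It therefore suffices to show that if $\sum_jS_j\delta_{P_j}$, with distinct $P_j$, gives the zero function, then every $S_j$ vanishes.

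Let the first row of $Z$ be $x$ and all other rows be $x-u$. The first output row is

$$(x-u)\sum_jS_j+\sum_j\phi(a_j)\,uS_j,\qquad a_j=\frac{xP_ju^\top}{\sqrt r},\qquad\phi(a)=\frac1{1+(N-1)e^{-a}} .$$

Taking $u=0$ gives $\sum_jS_j=0$. For generic $(x,u)$ the $a_j$ are distinct, and scaling $x$ gives $\sum_j\phi(\tau a_j)uS_j=0$ for all real $\tau$. This is then an identity of meromorphic functions of $\tau$.

For $a_j\ne0$, the poles of $\phi(\tau a_j)$ have real part $\ln(N-1)/a_j$. These real parts are distinct because $N\ge3$. Hence $uS_j=0$ whenever $a_j\ne0$. At most one index remains, and $\sum_jS_j=0$ handles it. Since $u$ was generic, all $S_j$ vanish. □

### Proof of Theorem 4.1

**Part (i).** The balls about $A_1(\mu),\dots,A_L(\mu)$ must cover $T\cap G^{-1}(\mu)$.

**Part (ii), Step 1: The realizable laws form a polyhedron.** Consider the polynomial map

$$m(y)=\Big(\sum_iP_i^{\otimes j}\otimes M_i\Big)_{0\le j<2h}.$$

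Two signatures have at most $2h$ support points between them, and a polynomial of degree below $2h$ can vanish at all but any chosen one. So $m(y)=m(y')$ exactly when $s_y=s_{y'}$. Thus $m(Y)$ and $G(X)$ are Hausdorff quotients of the compact space $Y$ by the same relation, and are homeomorphic. It follows that $G(X)$ has a finite triangulation of dimension at most $2hD$.

**Step 2: Local lists.** Write $K=K_T(\epsilon)$. For $\mu\in G(X)$, choose $K$ open balls whose union $B_\mu$ contains $T\cap G^{-1}(\mu)$. The set $O_\mu=G(X)\setminus G(T\setminus B_\mu)$ is an open neighborhood of $\mu$. The same balls cover every fiber over $O_\mu$.

Take a fine triangulation. For each simplex, consider the closed star of its barycenter in the second barycentric subdivision. These stars cover $G(X)$, and each lies in some $O_\mu$, whose $K$ centers we assign to it. Stars of distinct simplices of the same dimension are disjoint.

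**Step 3: Continuous rules.** Fix $0\le j\le2hD$, and let $C_1,\dots,C_n$ be the stars of the $j$-simplices. They are disjoint compact subsets of the completely regular Hausdorff space $\mathcal P(\mathcal Z)$. Hence some continuous $g_j:\mathcal P(\mathcal Z)\to\mathbb R$ equals $i$ on $C_i$ for every $i$.

For $k\le K$, choose a path $\gamma_{jk}:\mathbb R\to X$ that visits the $k$th center of $C_i$ at time $i$. The rules $\gamma_{jk}\circ g_j$ recover every target in $T$, and there are at most $(2hD+1)K$ of them. The argument is unchanged for a continuous pseudometric.

**Part (iii).** The fibers of $m$ on $\widetilde T$ are defined by boundedly many equations of bounded degree. Fact A.1 gives $K_T(\epsilon)=O(\epsilon^{-\kappa(T)})$. Some fiber contains a smooth disc of dimension $\kappa(T)$, and a ball in $X$ lifts to at most $h!$ balls in $Y$. So $K_T(\epsilon)=\Omega(\epsilon^{-\kappa(T)})$. Now apply (i) and (ii). □

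### Proof of Lemma 5.1

We classify triples under the action $M_i\mapsto OM_iO'^\top$ of $O(d)\times O(d)$. Let $E_i$ and $F_i$ be the column and row spaces of $M_i$, and put $a=\dim\sum_iE_i$ and $b=\dim\sum_iF_i$. For any element of $\Sigma_k$, writing $M_i=U_iV_i^\top$ gives $[U_1\cdots U_k][V_1\cdots V_k]^\top=0$. Sylvester's rank inequality then gives

$$a+b\le kr. \tag{3}$$

We call a sum of two triples *orthogonal* if their total column spaces are orthogonal and so are their total row spaces. The orbit of such a sum is determined by the orbits of its summands.

**Step 1: Splitting off common subspaces.** Let $\Pi$ project onto $E_1\cap E_2\cap E_3$, of dimension $\alpha$. Put $M_i'=\Pi M_i$ and $M_i''=M_i-M_i'$. Both are zero-sum triples of partial isometries, and their total column spaces are orthogonal.

To compare row spaces, set $C_{ij}=M_i''M_j'^\top$. We have $C_{ii}=(I-\Pi)M_iM_i^\top\Pi=0$, and all row and column sums of the array $(C_{ij})$ vanish. Therefore

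$$C_{12}=C_{23}=C_{31}=-C_{13}=-C_{21}=-C_{32}.$$

The range of this matrix lies in the column spaces of all three $M_i''$, whose intersection is zero. So every $C_{ij}$ vanishes, and the sum is orthogonal.

The first summand has the form $M_i'=UV_i^\top$, with orthonormal $\alpha$-frames satisfying $V_1+V_2+V_3=0$. From $V_3^\top V_3=I$ we get $V_1^\top V_2=-\frac12I+J$ with $J$ skew-symmetric. The Gram matrix of $[V_1\,V_2]$ determines the orbit, and rotating the frame $U$ conjugates $J$. The orbit is thus determined by $\lfloor\alpha/2\rfloor$ real parameters.

Apply the same argument to the transposes of the $M_i''$. This splits off a summand of some rank $\beta$ with $\lfloor\beta/2\rfloor$ parameters.

**Step 2: The remaining triple.** We are left with a triple of rank $n=r-\alpha-\beta$. In this step $M_i,E_i,F_i,a,b$ refer to that triple, so $\bigcap_iE_i=\bigcap_iF_i=0$.

Let $H_1=E_2\cap E_3$, and define $H_2,H_3$ cyclically. Each has dimension at least $2n-a$, and $H_2\oplus H_3\subseteq E_1$. Hence $a\ge3n/2$, and likewise $b\ge3n/2$. By (3) both are equalities. So each $H_i$ has dimension $n/2$, we have $E_1=H_2\oplus H_3$ and its cyclic versions, and $H_1+H_2+H_3$ is a direct sum.

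Choose orthonormal frames $z_i$ of the $H_i$. The zero-sum condition gives $d\times(n/2)$ matrices $y_i$ with

$$M_1=z_2y_2^\top-z_3y_3^\top,\qquad M_2=z_3y_3^\top-z_1y_1^\top,\qquad M_3=z_1y_1^\top-z_2y_2^\top .$$

For $d\times n$ matrices $A,B$ of full column rank, $AB^\top$ is a partial isometry exactly when $B^\top B=(A^\top A)^{-1}$. So the blocks $g_{ij}=z_i^\top z_j$ determine the Gram matrix of $[y_1\,y_2\,y_3]$, and hence the orbit. The same criterion gives $y_i^\top y_i=(I-g_{ij}g_{ji})^{-1}$ for both $j\ne i$. Thus $g_{ij}g_{ji}$ is the same for both choices of $j$.

By polar decomposition, rotate $z_2$ so that $g_{12}=S$ is positive semidefinite. Then $g_{23}g_{23}^\top=S^2$, so we can rotate $z_3$ to make $g_{23}=S$. The remaining block $g=g_{31}$ satisfies $gg^\top=g^\top g=S^2$. It is therefore normal and determines $S$. Rotating all three frames together conjugates $g$, so the orbit is determined by the spectrum of $g$. This is $n/2$ real parameters.

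**Step 3: The upper bound.** Steps 1 and 2 cover $\Sigma_3$ by finitely many semialgebraic families of orbits, each with at most $\lfloor r/2\rfloor$ parameters. An orbit with total column and row dimensions $a,b$ has dimension at most $\dim V_a(\mathbb R^d)+\dim V_b(\mathbb R^d)$.

The function $ad-a(a+1)/2$ is concave and nondecreasing on the integers $0\le a\le d$. Under (3), the largest sum therefore occurs at $a=\lfloor3r/2\rfloor$ and $b=\lceil3r/2\rceil$. With these values,

$$\dim\Sigma_3\le\Big\lfloor\frac r2\Big\rfloor+3rd-\frac{3r}2-\frac{a^2+b^2}2=2D-rd+\Big\lfloor\frac{3r^2}4\Big\rfloor. \tag{4}$$

**Step 4: Equality.** Take the orthogonal sum of $\lfloor r/2\rfloor$ copies of (2) with parameters $1>\lambda_1>\lambda_2>\dots>0$. If $r$ is odd, add the rank-one example. This gives a triple $(M_i^\lambda)$ of $a\times b$ matrices, with $a,b$ as in (4). Consider the map

$$(\lambda,Q,Q')\longmapsto(QM_i^\lambda Q'^\top)_{i\le3},\qquad Q\in V_a(\mathbb R^d),\quad Q'\in V_b(\mathbb R^d).$$

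The image triple determines the splitting of Step 1 and the spaces $H_i$. The $\lambda_j$ are the cosines of the principal angles between these spaces. Since they are distinct, the columns of the $z_i$ are determined up to sign. The $y_i$ and the vectors of the rank-one summand are then determined up to sign as well. These vectors determine $Q$ and $Q'$. So the map is finite-to-one, and its domain has the dimension in (4). □

### Proof of Theorem 5.2

By Theorem 4.1(iii), it suffices to find the largest dimension of a fiber of the signature.

**Step 1: Counting by groups.** Split a fiber into finitely many pieces according to the partition of the heads into groups and the assignment of visible groups to support points. The dimension of a piece is at most a sum of one contribution per group.

A visible group of size $k$ has a prescribed $P$ and a prescribed sum of its $M_i$, so it contributes at most $(k-1)D$. A silent group has $k\ge2$ and contributes at most $D+\dim\Sigma_k\le kD$. Hence $\kappa\le hD$. For even $h$, the layers made of $h/2$ pairs $(P,M),(P,-M)$ all have signature zero and attain this bound.

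**Step 2: Large silent groups.** Fix a matrix $S$ and consider the pairs $U,V\in\mathbb R^{d\times4r}$ with $UV^\top=S$. The matrices $V$ of rank $b$ form a manifold of dimension $b(d+4r-b)$. Given such a $V$, each row of $U$ lies in an affine space of dimension $4r-b$. The pairs therefore form a set of dimension at most

$$\max_b\big(4rd+b(4r-b)\big)\le4rd+4r^2 .$$

Each quadruple of rank-$r$ matrices with sum $S$ has a $4r^2$-dimensional set of factorizations among these pairs. So these quadruples form a set of dimension at most $4rd$. Fixing all but four matrices gives $\dim\Sigma_k\le(k-4)D+4rd$ for $k\ge4$.

**Step 3: Odd $h$.** Call $kD$ minus the contribution of a group its *deficit*. All deficits are nonnegative, and some group has odd size. Using $d\ge6r$, there are three cases for that group.

- If it is visible, its deficit is at least $D\ge rd$.
- If it is silent with $k\ge5$, its deficit is at least $3D-4rd\ge2rd-6r^2\ge rd$.
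- If it is a silent triple, its deficit is at least $rd-\lfloor3r^2/4\rfloor$, by Lemma 5.1.

So $\kappa\le hD-rd+\lfloor3r^2/4\rfloor$. One silent triple together with $(h-3)/2$ silent pairs attains this value. □

### Proof of Theorem 5.3

In $T_\perp$, the sum $S$ over a group of size $k$ is a partial isometry of rank $kr$. In particular, every group is visible. We have $M_i=\Pi_iS$, where the projections $\Pi_i=M_iM_i^\top$ split the column space of $S$ into $k$ orthogonal $r$-planes. Conversely, each such splitting gives mutually orthogonal partial isometries $\Pi_iS$ with sum $S$.

The group thus contributes $\dim O(kr)-k\dim O(r)=\binom k2r^2$ dimensions. The total is largest for a single group of size $h$. Apply Theorem 4.1(iii). □

### Proof of Theorem 6.1

Form a random $y\in Y$ from $h/2$ pairs $(P,M),(P,-M)$. Each $P$ and $M$ is a product $UV^\top$, and all the frames are independent and uniform. Every such $y$ has signature zero, so the rules always return the same list. We bound the probability that $y$ is within distance $\epsilon=2t\sqrt{hr}$ of a fixed $y'\in Y$.

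**Step 1: From matrices to columns.** For $W=UV^\top$ and $W'=U'V'^\top$ in $X_r$,

$$\|W-W'\|_F^2=2r-2\langle U'^\top U,V'^\top V\rangle\ge\big(r-\|U'^\top U\|_F^2\big)+\big(r-\|V'^\top V\|_F^2\big). \tag{5}$$

The first bracket on the right is the sum of the squared distances from the columns of $U$ to the span of $U'$. The second is the same sum for $V$.

There are $2hr$ random columns, and each occurs, up to sign, in two heads. Thus $\|y-y'\|_F^2\ge\sum_{j=1}^{2hr}(\xi_j+\xi_j')$, where $\xi_j$ and $\xi_j'$ are the squared distances from column $j$ to two fixed $r$-planes. By the AM-GM inequality, $\|y-y'\|_F\le\epsilon$ implies $\prod_j\xi_j\xi_j'\le t^{8hr}$.

**Step 2: A negative moment.** Reveal the columns one at a time. Given the earlier ones, column $j$ is uniform on the unit sphere of a subspace of dimension $n\ge d-r+1$. That subspace contains an $(n-r)$-plane orthogonal to the fixed $r$-plane. Hence $\xi_j$ is at least a $\mathrm{Beta}(q,r/2)$ variable with $q=(n-r)/2\ge(d-2r+1)/2$.

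Put $p=(d-3r)/2$. The trigamma function satisfies $\psi'(x)=\sum_{i\ge0}(x+i)^{-2}\le(x-\frac12)^{-1}$ for $x>\frac12$. Conditionally on the earlier columns,

$$\ln\mathbb E\,\xi_j^{-p}\le\ln\frac{\Gamma(q-p)\Gamma(q+\frac r2)}{\Gamma(q)\Gamma(q-p+\frac r2)}=\int_0^{r/2}\!\!\int_0^p\psi'(q+u-v)\,dv\,du\le\frac r2\ln\frac{q-\frac12}{q-\frac12-p}\le\frac r2\ln\frac dr .$$

The same bound holds for $\xi_j'$. By Cauchy-Schwarz, the conditional mean of $(\xi_j\xi_j')^{-p/2}$ is at most $(d/r)^{r/2}$.

**Step 3: Counting candidates.** Multiplying over the columns and applying Markov's inequality gives

$$\Pr\big(\|y-y'\|_F\le\epsilon\big)\le t^{4hrp}(d/r)^{hr^2}=t^{2hr(d-3r)}(d/r)^{hr^2}.$$

The candidates have at most $L\cdot h!$ orderings, and one of them is always within $\epsilon$ of $y$. A union bound finishes the proof. □

### Proof of Theorem 6.2

Theorem 6.1 gives the lower bound. By Theorem 4.1(ii), it remains to cover an arbitrary fiber. Fix an integer $k_0\ge2$ and positive numbers $c,\eta$ with

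$$\eta\le\tfrac19,\qquad c+\eta<1,\qquad c^2-7\eta>1-t^2 .$$

Put $\ell=-\ln(1-(c+\eta)^2)$. Implied constants below depend only on $k_0,c,\eta$. We may assume $d>2k_0r$.

**Step 1: A codebook of frames.** Let $a\le k_0r$. The unnormalized density in Fact A.2 is at most $1$ on the unit ball. On the ball of radius $\eta$ about $cI$, it is at least $e^{-ad\ell/2}$. Hence

$$\Pr\big(\|Q'^\top Q-cI\|_{\rm op}\le\eta\big)\ge\pi_a:=\eta^{a^2}e^{-ad\ell/2}.$$

The manifold $V_a(\mathbb R^d)$ has an operator-norm $\eta$-net with at most $(3/\eta)^{ad}$ points. Draw $1+\lfloor ad\ln(3/\eta)/\pi_a\rfloor$ independent frames $Q'$. By a union bound, with positive probability every net point satisfies the displayed event for one of them. Fix such a codebook. Every $Q\in V_a(\mathbb R^d)$ then has a codeword with $\|Q'^\top Q-cI\|_{\rm op}\le2\eta$.

**Step 2: Encoding a batch.** A *batch* is a list of at most $k_0$ frames $U_i\in V_r(\mathbb R^d)$. Its *rank* $a$ is the dimension of their joint span. Write $U_i=QT_i$ with $Q\in V_a(\mathbb R^d)$ and $T_i\in V_r(\mathbb R^a)$.

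We record $a$, a codeword $Q'$ for $Q$, and a nearest point $T_i'$ to each $T_i$ in an $\eta$-net of size at most $(3/\eta)^{ar}$. The frames $U_i'=Q'T_i'$ satisfy $\|U_i'^\top U_i-cI\|_{\rm op}\le3\eta$. For a given $a$, the logarithm of the number of records is at most $ad\ell/2+O(r^2+\ln d)$.

If both frames of $W=UV^\top$ are encoded in this way, the equality in (5) gives

$$\|W-W'\|_F^2\le2r\big(1-c^2+6\eta+9\eta^2\big)<2rt^2. \tag{6}$$

**Step 3: Encoding a fiber.** Fix a signature and a target with that signature. We record the partition into groups and the support point of each visible group, for which there are at most $(2h)^h$ choices. A group of size $k$ is then encoded as follows.

- If it is visible, its $P$ is known. We encode each frame of each $M_i$ as a separate batch. The total rank is $2kr$.
- If it is silent and $k\le k_0$, the left frames of the $M_i$ form one batch and the right frames another. Two more batches encode $P$. By (3), the total rank is at most $kr+2r\le2kr$.
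- If it is silent and $k>k_0$, we encode every frame of the $M_i$ and of $P$ separately. The total rank is $2(k+1)r\le2kr(1+1/k_0)$.

There are at most $3h$ batches, of total rank at most $2hr(1+1/k_0)$. Summing (6) over the $2h$ matrices shows that the decoded layer has error below $2t\sqrt{hr}$. Therefore

$$\ln K\big(2t\sqrt{hr}\big)\le hrd\,\ell\,(1+1/k_0)+O\big(h(r^2+\ln d+\ln h)\big).$$

The error term and $\ln(2hD+1)$ are both $o(hrd)$. We can take $k_0$ arbitrarily large and $c+\eta$ arbitrarily close to $\sqrt{1-t^2}$, so $\ell(1+1/k_0)$ can be made arbitrarily close to $2\ln(1/t)$. □

### Proof of Theorem 7.1

Each fiber has $d_F$-diameter zero, so Theorem 4.1(ii) gives the upper bound. For the lower bound we use the standard cup-length principle: if $L$ open sets cover a space and $\alpha_k$ vanishes on the $k$th set, then $\alpha_1\smile\dots\smile\alpha_L=0$.

**Step 1: A collision-free family.** Identify $\mathbb R^d$ with $\mathbb C^{d/2}$, and let $O_1,\dots,O_h$ be multiplication by distinct unit complex numbers. View $\mathrm{Gr}(r,d)$ as a set of projections, and define

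$$\iota:\mathrm{Gr}(r,d)^{2h}\to X,\qquad(\Pi_i,\Pi_i')_{i\le h}\longmapsto\big[(O_i\Pi_i,\Pi_i')_{i\le h}\big].$$

Suppose $O_i\Pi_i=O_j\Pi_j$ with $i\ne j$. Applying $W\mapsto W^\top W$ gives $\Pi_i=\Pi_j$, so $(O_i-O_j)\Pi_i=0$. This is impossible because $O_i-O_j$ is invertible. Hence the image $T$ of $\iota$ is collision-free.

**Step 2: Null-homotopies.** There is a $\rho>0$ such that any two maps into $X$ at pointwise distance below $\rho$ are homotopic (Anonymous, 2027, Lemma B.3 and Proposition B.4). By Step 1 and Lemma 3.3, $d_F$ is positive on the compact set $\{(w,w')\in T\times X:d_X(w,w')\ge\rho\}$. Take $\epsilon$ below its minimum there.

On the open set where rule $k$ succeeds, $\iota$ is then homotopic to $A_k\circ G\circ\iota$. This map is null-homotopic because $\mathcal P(\mathcal Z)$ is contractible. So $(\iota^*\sigma)^L=0$ for every class $\sigma$ of positive degree on $X$.

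**Step 3: A nonzero power.** Let $c=r(d-r)/4$. There is a class $\alpha\in H^4(\mathrm{Gr}(r,d);\mathbb Q)$ with $\alpha^c\ne0$ and $\alpha^{c+1}=0$ (Anonymous, 2027, Lemma 4.2 and the proof of Theorem 6.6). Pull it back by $W\mapsto W^\top W$ to each of the $2h$ factors of $Y$, and add the results.

The sum is $S_h$-invariant, so it descends to a class $\sigma$ on $X$, because $H^*(X;\mathbb Q)\cong H^*(Y;\mathbb Q)^{S_h}$ (Bredon, 1972, Chapter III, Theorem 2.4). Now $\iota^*\sigma=\alpha_1+\dots+\alpha_{2h}$, where $\alpha_j$ is the copy of $\alpha$ on the $j$th Grassmannian. Its $2hc$-th power is a positive multiple of $\prod_j\alpha_j^c\ne0$. Thus $L\ge2hc+1$. □

### Proof of Theorem 7.2

**Step 1: A family of colliding pairs.** Fix distinct $P_1,\dots,P_{h/2}\in X_r$. Let $B$ be the product of $h/2$ Grassmannians of oriented $2r$-planes in $\mathbb R^d$. To $b\in B$, with projections $\Pi_j$, assign the signature $s_b=\sum_j\Pi_j\delta_{P_j}$.

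Splitting each $\Pi_j$ into two projections of rank $r$ realizes $s_b$ by a target in $X$. The splitting can be chosen continuously near any $b$. Since $G$ is behavioral, the resulting law is a well-defined continuous function of $b$.

**Step 2: A successful candidate splits every plane.** By counting ranks, a layer in $\overline X$ with signature $s_b$ has exactly two heads at each $P_j$, and their value-output matrices sum to $\Pi_j$.

Choose disjoint open neighborhoods of the $P_j$. Call $(b,w')\in B\times\overline X$ *good* if, for every $j$, exactly two heads of $w'$ have their query-key matrix in the $j$th neighborhood, and their value-output matrices satisfy $\operatorname{rank}[\Pi_jM\ \ \Pi_jM']=2r$. This condition is open, and it holds when $s_{w'}=s_b$. By Lemma 3.3 and compactness, it holds whenever the two functions are within a sufficiently small $\epsilon$.

Over the success domain $U_k\subseteq B$ of rule $k$, the column spaces of $\Pi_jM$ and $\Pi_jM'$ therefore split the $j$th tautological bundle into an unordered pair of rank-$r$ subbundles. Pass to a finite cover of $U_k$ that orders and orients them. There the Euler class $e_j$ is, up to sign, a product of two Euler classes of odd rank, so it vanishes rationally. By transfer, $e_j$ vanishes rationally on $U_k$. Hence every product of $L$ classes chosen from the $e_j$ is zero in $H^*(B;\mathbb Q)$.

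**Step 3: A nonzero product.** Let $\mathcal S$ be the tautological bundle of the unoriented Grassmannian $\mathrm{Gr}(2r,d)$. Projecting $d-2r$ fixed independent vectors gives a section of $\mathcal S^{\oplus(d-2r)}$ with exactly one zero, which is transverse. This bundle and the tangent bundle both have first Stiefel-Whitney class $d\,w_1(\mathcal S)$. So the two zeros on the oriented double cover have the same sign, and $e_j^{d-2r}$ evaluates to $\pm2$ on the $j$th factor of $B$.

By the Künneth theorem, $\prod_je_j^{d-2r}\ne0$. This product has $h(d-2r)/2$ factors, so Step 2 gives $L\ge h(d-2r)/2+1$. □
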